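# Estimation of proportions under Open set Label Shift from Random Fourier Features: the optimal rate and its computational price

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions l'estimation des proportions de classes connues et bien conditionnées à partir de $D$ moments de Fourier aléatoires d'une cible contenant une nouvelle classe éloignée. Les moments sont exacts, les fréquences sont gaussiennes et indépendantes de la cible, et les données sont dans une boule de rayon $R$ de $\mathbb R^d$, $d\ge2$. Lorsque $D$ est grand devant le cube du nombre de classes, et que $R$ et $d\log R$ dépassent un grand multiple de $\log D$, l'erreur minimax est d'ordre $\min\{D^{-1/2},\sqrt{d\log R}/D\}$. Aucune projection de Mahalanobis choisie indépendamment de la nouvelle classe ne fait mieux que $D^{-1/2}$. Sous l'hypothèse Continuous LWE, il en va de même de tout algorithme polynomial, si $R\ge6\sqrt d$ et si $R$ et $D$ sont polynomiaux en $d$.

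**Mots-clés.** Label Shift, Quantification, Moments de Fourier aléatoires, Vitesse minimax

**Abstract.** We study the estimation of the proportions of known, well-conditioned classes from $D$ random Fourier moments of a target that contains a far new class. The moments are exact, the frequencies are Gaussian and independent of the target, and the data lie in a ball of radius $R$ in $\mathbb R^d$, $d\ge2$. When $D$ is large compared with the cube of the number of classes, and $R$ and $d\log R$ exceed a large multiple of $\log D$, the minimax error has order $\min\{D^{-1/2},\sqrt{d\log R}/D\}$. The upper bound comes from a decoder that evaluates kernel inner products from ordinary random Fourier features at rate $1/D$, up to factors logarithmic in $D$ and $R$ and a factor $\sqrt d$. No Mahalanobis projection chosen independently of the new class improves on $D^{-1/2}$. Under the Continuous LWE hypothesis, neither does any polynomial-time algorithm, if $R\ge6\sqrt d$ and $R,D$ are polynomial in $d$.

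**Keywords.** Label Shift, Quantification Learning, Random Fourier Features, Minimax Rate

## 1 Introduction

Under **Label Shift** [11], the source and the target have the same class-conditional distributions but different class proportions. Under **Open set Label Shift** [4, 6], the target also contains a class that is absent from the source. Estimating the target proportions is called **quantification**.

Dussap, Blanchard and Chérief-Abdellatif [4] estimate the proportions by matching kernel mean embeddings. For the Gaussian kernel, a new class far from the sources is almost orthogonal to them and causes almost no bias. In practice the embedding is replaced by the average of $D$ random Fourier features, called a *sketch*. Orthogonality then holds only up to a Monte Carlo error $D^{-1/2}$.

In [5], the same authors reweight the features with a Mahalanobis metric. Their experiments show no gain against a far class. In dimension 5, as that class grows to 70% of the target, the error rises from 0.0082 to 0.0564 without reweighting and from 0.0071 to 0.0594 with it [5, Table 2]. We ask whether the loss caused by a far class is inherent in the sketch, or whether a better use of the same $D$ numbers can avoid it.

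Our main contribution is the following answer. Consider $c$ well-conditioned classes and a far class of proportion at most $\varepsilon$. Under Assumptions $(\mathcal A_1)$ and $(\mathcal A_2)$ below, the best worst-case error from an exact sketch has these orders:

| Procedures allowed | Error | Theorems |
|---|---|---|
| Mahalanobis projections, with a metric independent of the new class | $\varepsilon\sqrt{c/D}$ | 2.1, 3.3 |
| All decoders | $\varepsilon\sqrt c\,\min\{D^{-1/2},\sqrt{d\log R}/D\}$ | 3.3, 4.1 |
| Polynomial-time decoders, under Continuous LWE, for $R\ge6\sqrt d$ and $R,D$ polynomial in $d$ | $\varepsilon\sqrt{c/D}$ | 3.3, 4.2 |

The sketch therefore determines the proportions almost quadratically better than feature matching recovers them. In high dimension, extracting this information is as hard as worst-case lattice problems.

The upper bound rests on Theorem 3.1, a statement about random Fourier features that involves no mixture model and allows any frequency distribution.

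### 1.1 Notations

The source classes are probability distributions $\mathbb P_1,\dots,\mathbb P_c$ on $\mathbb R^d$. The target is

$$\mathbb Q=\sum_{i=1}^c\alpha_i^*\mathbb P_i+\alpha_0^*\mathbb Q_0,\qquad \alpha_0^*=1-\sum_{i=1}^c\alpha_i^*,\tag{$\mathcal{OSLS}$}$$

where $\alpha^*$ belongs to $\Delta=\{\alpha\in\mathbb R_+^c:\sum_i\alpha_i\le1\}$. We write $B_R$ for the centred closed ball of radius $R$. We identify $\mathbb C$ with $\mathbb R^2$, so that $z\cdot z'=\mathrm{Re}(z\overline{z'})$.

The frequencies $\omega=(\omega_1,\dots,\omega_D)$ are i.i.d. with law $\Lambda$. **They are drawn independently of the distributions and of the data.** The sketch of a finite signed measure $\mu$ is

$$\Phi(\mu)=\Big(\int e^{\mathrm i\langle\omega_j,x\rangle}\,d\mu(x)\Big)_{j\le D}\in\mathbb C^D,\qquad\Phi(x)=\Phi(\delta_x).$$

The associated kernel is $k(x,x')=\mathbb E\cos\langle\omega_1,x-x'\rangle$. We set $\langle\mu,\nu\rangle_k=\iint k\,d\mu\,d\nu$ and

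$$V=[\Phi(\mathbb P_1),\dots,\Phi(\mathbb P_c)]\in\mathbb R^{2D\times c},\qquad\boldsymbol G=(\langle\mathbb P_i,\mathbb P_l\rangle_k)_{i,l\le c},\qquad\gamma=\lambda_{\min}(\boldsymbol G)\le1.$$

The letter $C$ denotes absolute constants that may change from line to line.

## 2 Random Fourier Feature Matching

The estimators of [4, 5], applied to exact sketches, are

$$\hat\alpha=\underset{\alpha\in\Delta}{\arg\min}\ \|M(V\alpha-\Phi(\mathbb Q))\|^2.\tag{$\mathcal{MP}$}$$

The choice $M=\mathrm{Id}$ gives Random Fourier Feature Matching. In [5], $M$ is built from the covariance matrices of the embedded source classes.

### Earlier guarantees

The usual estimate of $\langle\mu,\nu\rangle_k$ is the average $D^{-1}\sum_j\Phi_j(\mu)\cdot\Phi_j(\nu)$ [15]. Its rate is $D^{-1/2}$, and its uniform error is analysed sharply in [18]. Faster rates follow from eigenvalue decay once $D$ exceeds an effective dimension [1], which on $B_R$ can be exponential in $d$.

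Compressive learning [7] decodes sketches nonlinearly, with an error term measuring the distance to a low-dimensional model. A new class need not be close to such a model. The robust quantifiers of [10] use the full target sample.

Rates close to $1/D$ are known for other summaries. The coresets of [14] achieve them for kernel density estimates, but are selected from the data. On a finite grid, the entries of an $\ell_1$-bounded vector can be recovered at this rate by hashing [3], or from discrete Fourier samples [12]. The last result is the closest precedent for our upper bound. It loses a factor at least linear in the logarithm of the grid size. We work with arbitrary distributions on $B_R$, lose only the square root of the corresponding entropy, and prove that this loss is necessary.

### 2.1 Far new classes

The sharp results use the following assumptions, in which $A$ is a sufficiently large absolute constant:

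$$\Lambda=\mathcal N(0,\mathrm{Id}),\qquad\text{each }\mathbb P_i\text{ is supported in }B_{R/2},\qquad\gamma>0,\tag{$\mathcal A_1$}$$

$$d\ge2,\qquad D\ge Ac^3/\gamma^2,\qquad R\ge A\log D,\qquad h:=d\log R\ge A\log D.\tag{$\mathcal A_2$}$$

Thus $k(x,x')=e^{-\|x-x'\|^2/2}$, and lengths are measured in bandwidths. The last condition says that the sketch is much smaller than the number of resolution cells in $B_R$.

Fix $\varepsilon\in(0,1/2]$. A target is **admissible** if $\alpha_0^*\le\varepsilon$, $\mathbb Q_0$ is supported in $B_R$, and $\langle\mathbb P_i,\mathbb Q_0\rangle_k\le1/D$ for all $i$. The last condition holds as soon as $\mathbb Q_0$ is at distance $\sqrt{2\log D}$ from the sources. In all our lower bounds, $\mathbb Q_0$ lies on the sphere of radius $R$, at distance at least $R/2$ from them.

**Theorem 2.1.** *Assume $(\mathcal A_1)$ and $(\mathcal A_2)$. Let $M$ depend on the frequencies, the sources and even $\alpha^*$, but not on $\mathbb Q_0$, with $MV$ injective. There is an admissible target for which, with probability at least $1/5$, the solution of $(\mathcal{MP})$ satisfies*

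$$\|\hat\alpha-\alpha^*\|_2\ge\frac\varepsilon5\sqrt{\frac cD}.$$

In particular, no metric computed from the source covariances improves the order of the worst-case error.

## 3 Sequential Decoding

We read the sketch one coordinate at a time and predict each coordinate from the previous ones. The predictions are integrated exactly against $\Lambda$, and Monte Carlo averaging is applied only to the prediction errors. This is the principle of control variates [13] and of the debiased Lasso [22]. Our predictor is the exponentiated gradient algorithm of Kivinen and Warmuth [9].

Let $\Lambda$ be arbitrary, and choose $\Omega>0$ with $\Lambda(\|w\|>\Omega)\le1/D$. Set

$$H=\log2+\frac d2\log\Big(1+\frac{R^2\Omega^2}d\Big).$$

For a frequency $w$, define on $\{\pm1\}\times\mathbb R^d$ the function

$$\psi_w(s,x)=s\,e^{\|w\|^2/(2\Omega^2)}\,e^{\mathrm i\langle w,x\rangle}\,\mathbf 1\{\|w\|\le\Omega\}.$$

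Start from the distribution $q_1=\mathrm{Unif}\{\pm1\}\otimes\mathcal N(0,(\Omega^{-2}+R^2/d)\mathrm{Id})$. Given $\Phi(\mu)$, put $y_j=\Phi_j(\mu)\mathbf 1\{\|\omega_j\|\le\Omega\}$ and, for $j=1,\dots,D$,

$$f_j(w)=\int\psi_w\,dq_j,\qquad r_j=y_j-f_j(\omega_j),\qquad dq_{j+1}\propto\exp\big(e^{-1}r_j\cdot\psi_{\omega_j}\big)\,dq_j.$$

Let $y_j',f_j',r_j'$ be the same quantities for a second sketch $\Phi(\nu)$. The decoder returns

$$\hat K(\mu,\nu)=\frac1D\sum_{j=1}^D\Big[y_j\cdot y_j'-f_j(\omega_j)\cdot f_j'(\omega_j)+\int f_j\cdot f_j'\,d\Lambda\Big].\tag{$\mathcal{SD}$}$$

### Theoretical guarantees

**Theorem 3.1.** *Let $\mu,\nu$ be signed measures such that $|\mu|$ and $|\nu|$ have mass at most $1$ and second moment at most $R^2$. For $\delta\in(0,1)$ and $L=\log(2/\delta)$, with probability at least $1-\delta$,*

$$\big|\hat K(\mu,\nu)-\langle\mu,\nu\rangle_k\big|\le\frac{13\sqrt{HL}+10L}D.$$

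For Gaussian frequencies one can take $\Omega^2=2d+4\log D$, which gives $H\le3h$ under $(\mathcal A_2)$. The theorem applies to kernel density values and to squared maximum mean discrepancies. It requires no change in the way sketches are computed or merged.

### Open Set Label Shift

We first treat finite samples and an arbitrary new class. Let $\hat{\mathbb P}_i$ and $\hat{\mathbb Q}$ be empirical distributions, each based on at least $N$ i.i.d. points. From their sketches, compute $\hat{\boldsymbol G}_{il}=\hat K(\hat{\mathbb P}_i,\hat{\mathbb P}_l)$, $\hat b_i=\hat K(\hat{\mathbb P}_i,\hat{\mathbb Q})$ and $\hat\alpha=\hat{\boldsymbol G}^{+}\hat b$, where $+$ denotes the pseudo-inverse.

**Corollary 3.2.** *Assume $(\mathcal{OSLS})$, with all classes supported in $B_R$ and $\gamma>0$. Let $L=\log(2c/\delta)$ and*

$$\eta=C\Big(\frac{\sqrt{HL}+L}D+\sqrt{\frac LN}\Big).$$

*If $c\eta\le\gamma/2$, then with probability at least $1-\delta$,*

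$$\|\hat\alpha-\alpha^*\|_2\le\frac{2\sqrt c}\gamma\Big(2\eta+\alpha_0^*\max_i|\langle\mathbb P_i,\mathbb Q_0\rangle_k|\Big).$$

The last term is already present with the exact kernel. The sketching term reaches the level of the sampling term at $D\asymp\sqrt{NH}$, whereas a Monte Carlo term reaches it at $D\asymp N$.

To isolate the cost of sketching, we now return to exact sketches. A **decoder** is any measurable, possibly randomised, function of $(\omega,\Phi(\mathbb Q))$. It may use the source distributions, $R$ and $\varepsilon$. Put

$$r_D=\min\Big\{\frac1{\sqrt D},\frac{\sqrt{d\log R}}D\Big\}.$$

**Theorem 3.3.** *Assume $(\mathcal A_1)$ and $(\mathcal A_2)$. There is a decoder such that, for every admissible target, with probability at least $9/10$,*

$$\|\hat\alpha-\alpha^*\|_2\le\frac C\gamma\,\varepsilon\sqrt c\;r_D.$$

*Least squares, with or without the constraint $\alpha\in\Delta$, satisfies this bound with $D^{-1/2}$ in place of $r_D$.*

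## 4 Optimality and Computational Cost

The next theorem matches Theorem 3.3 in $\varepsilon$, $c$, $d$, $R$ and $D$, with no logarithmic gap. The two bounds differ only by a factor $C/\gamma$.

**Theorem 4.1.** *Assume $(\mathcal A_1)$ and $(\mathcal A_2)$. For every decoder there is an admissible target for which, with probability at least $1/5$,*

$$\|\hat\alpha-\alpha^*\|_2\ge\frac1C\,\varepsilon\sqrt c\;r_D.$$

The difficulty is that the observations are noiseless, and the new class must be chosen without seeing the frequencies. We build a random class whose sketch, given the frequencies, is close in total variation to a shifted vector of i.i.d. noise. It consists of atoms on a geometric range of weights, and the lighter atoms conceal the heavier ones.

Each step of this construction is a soft covering argument in the sense of [8, 21]. Geometric weights also appear in sparse regression codes [20]. A related indistinguishability result for noisy Gaussian regression is proved in [16].

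For $c=1$ and $\mathbb P_1=\delta_0$, the targets in the proof satisfy $\langle\delta_0,\mathbb Q\rangle_k=\alpha_1^*+(1-\alpha_1^*)e^{-R^2/2}$. Hence the rate of Theorem 3.1 is itself optimal at fixed confidence, for Gaussian frequencies, under $(\mathcal A_2)$ and for $D\ge h$.

### Polynomial-time decoders

The decoder $(\mathcal{SD})$ manipulates distributions on $\mathbb R^d$, and we do not claim that it is fast. We show that no decoder with its accuracy is fast in high dimension, under a standard hypothesis.

**Hypothesis $(\mathcal{CLWE})$.** Let $R\ge6\sqrt d$ and $\beta\in(0,1)$, with $R$, $1/\beta$ and $D$ bounded by a polynomial in $d$. Let $X$ be uniform on the sphere of radius $R$, and let $\omega_j\sim\mathcal N(0,\mathrm{Id})$ and $e_j\sim\mathcal N(0,\beta^2)$, all independent. Then every randomised polynomial-time algorithm has advantage $o(1)$ in distinguishing

$$\big(\omega_j,\ \langle\omega_j,X\rangle+e_j\bmod2\pi\big)_{j\le D}$$

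from the same frequencies paired with independent uniform angles.

This is the Continuous LWE problem of Bruna, Regev, Song and Tang [2], with parameters $R/\sqrt{2\pi}\ge2\sqrt d$ and $\beta/\sqrt{2\pi}$. They prove that an efficient distinguisher yields an efficient quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. As usual, real numbers are given with polynomially many bits. The link between this problem and cosine features is due to [17].

**Theorem 4.2.** *Assume $(\mathcal{CLWE})$. Consider a sequence of problems indexed by $d$ that satisfy $(\mathcal A_1)$ and $(\mathcal A_2)$, with $R\ge6\sqrt d$ and $R,D$ bounded by a polynomial in $d$. Suppose that the parameters and the characteristic functions of the sources are computable in polynomial time. For every polynomial-time decoder and all large $d$, there is an admissible target for which, with probability at least $1/5$,*

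$$\|\hat\alpha-\alpha^*\|_2\ge\frac\varepsilon C\sqrt{\frac cD}.$$

For example, fix $c,\gamma,\varepsilon$ and take $R=6\sqrt d$ and $D=d^p$ with $p>1$. The minimax error has order $D^{-1+1/(2p)}\sqrt{\log D}$, while the best polynomial-time error has order $D^{-1/2}$. In this regime the method of [4] is rate-optimal among efficient decoders.

Our lower bounds concern exact sketches with i.i.d. Gaussian frequencies. They do not cover other feature designs, or methods that keep the target sample.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

**A distribution that predicts perfectly.** Write $\mu=\mu_+-\mu_-$. By adding the same multiple of $\delta_0$ to both parts, we may assume that their masses sum to one. They then define the law of a pair $(s,X)\in\{\pm1\}\times\mathbb R^d$ with $\mathbb E\|X\|^2\le R^2$.

Let $q$ be the law of $(s,X+Z/\Omega)$, where $Z$ is an independent standard Gaussian vector. The exponential factor in $\psi_w$ cancels this smoothing:

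$$f(w):=\int\psi_w\,dq=\mathbf 1\{\|w\|\le\Omega\}\int e^{\mathrm i\langle w,x\rangle}d\mu(x).$$

In particular $y_j=f(\omega_j)$. With $v=\Omega^{-2}+R^2/d$, convexity of the Kullback–Leibler divergence gives

$$\mathrm{KL}(q\|q_1)\le\log2+\frac12\Big(d\log(v\Omega^2)+\frac{d\Omega^{-2}+R^2}v-d\Big)=H.$$

**The total prediction error.** Since $|\psi_w|\le\sqrt e$, Hoeffding's lemma yields

$$\begin{aligned}\mathrm{KL}(q\|q_j)-\mathrm{KL}(q\|q_{j+1})&=\frac{r_j\cdot y_j}e-\log\int\exp\big(e^{-1}r_j\cdot\psi_{\omega_j}\big)\,dq_j\\&\ge\frac{r_j\cdot(y_j-f_j(\omega_j))}e-\frac{|r_j|^2}{2e}=\frac{|r_j|^2}{2e}.\end{aligned}$$

Thus $\sum_j|r_j|^2\le2eH$ for every realisation of the frequencies. The same holds for $r_j'$, with $f'$ defined from $\nu$.

**The martingale.** Set $Y_j=(f\cdot f'-f_j\cdot f_j')(\omega_j)$. We have $|f|,|f'|\le1$ and $|f_j|,|f_j'|\le\sqrt e$. Therefore $|Y_j|\le4$ and $|Y_j|\le|r_j|+\sqrt e\,|r_j'|$, so that

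$$\sum_jY_j^2\le4e(1+e)H\le41H.$$

The functions $f_j,f_j'$ depend only on $\omega_1,\dots,\omega_{j-1}$. Write $\mathbb E_{j-1}$ for the expectation given these frequencies. Then

$$\hat K(\mu,\nu)-\int f\cdot f'\,d\Lambda=\frac SD,\qquad S=\sum_j(Y_j-\mathbb E_{j-1}Y_j).$$

For $|u|\le1/2$ we have $e^{u-u^2}\le1+u$. Hence, for $|t|\le1/8$,

$$\mathbb E_{j-1}\,e^{tY_j-t^2Y_j^2}\le e^{t\,\mathbb E_{j-1}Y_j}.$$

Iterating gives $\mathbb E\exp(tS-t^2\sum_jY_j^2)\le1$, and so $\mathbb Ee^{tS}\le e^{41t^2H}$.

Apply Markov's inequality to both tails with $t=\min\{1/8,\sqrt{L/(41H)}\}$. With probability at least $1-\delta$,

$$|S|\le41tH+L/t\le13\sqrt{HL}+8L.$$

Finally, $|\int f\cdot f'd\Lambda-\langle\mu,\nu\rangle_k|\le\Lambda(\|w\|>\Omega)\le1/D\le2L/D$. ∎

### 5.2 Proofs of Corollary 3.2 and Theorem 3.3

Put $z_i=\langle\mathbb P_i,\mathbb Q_0\rangle_k$ and $b_i=\langle\mathbb P_i,\mathbb Q\rangle_k$, so that $b=\boldsymbol G\alpha^*+\alpha_0^*z$.

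*Proof of Corollary 3.2.* By the bounded differences inequality, each empirical distribution is within $(1+\sqrt{2\log(1/\delta')})/\sqrt N$ of its population version in kernel norm, with probability at least $1-\delta'$. Apply Theorem 3.1 conditionally on the data and take a union bound. With probability at least $1-\delta$, all entries of $\hat{\boldsymbol G}-\boldsymbol G$ and $\hat b-b$ are at most $\eta$ in absolute value.

On this event $\|\hat{\boldsymbol G}^{-1}\|\le2/\gamma$. Moreover,

$$\hat{\boldsymbol G}(\hat\alpha-\alpha^*)=(\hat b-b)+(\boldsymbol G-\hat{\boldsymbol G})\alpha^*+\alpha_0^*z,$$

and each entry of this vector is bounded by $2\eta+\alpha_0^*\|z\|_\infty$. ∎

*Proof of Theorem 3.3.* **Least squares.** Use the first $D'$ frequencies, where $\lfloor D/2\rfloor\le D'\le D$. Let $\tilde{\boldsymbol G}$ and $\tilde z$ be the corresponding Monte Carlo estimates of $\boldsymbol G$ and $z$. By Hoeffding's inequality and $(\mathcal A_2)$, with probability at least $19/20$ all their entries are within $\gamma/(4c)$ of their means. Call this event $E$.

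On $E$ we have $\lambda_{\min}(\tilde{\boldsymbol G})\ge\gamma/2$. The unconstrained least squares solution is $\tilde\alpha=\alpha^*+\alpha_0^*\tilde{\boldsymbol G}^{-1}\tilde z$, and

$$\|\tilde\alpha-\alpha^*\|_2\le\sqrt{2/\gamma}\,\|\tilde{\boldsymbol G}^{1/2}(\tilde\alpha-\alpha^*)\|_2\le\frac{2\varepsilon}\gamma\|\tilde z\|_2.\tag{1}$$

The constrained solution is the projection of $\tilde\alpha$ on $\Delta$ in the norm of $\tilde{\boldsymbol G}$, so it also satisfies (1). Since $\mathbb E\|\tilde z\|_2^2\le c(1/D'+1/D^2)$, Markov's inequality proves the claim about least squares. This also settles the case $D\le h$.

**Correction.** Take $D'=\lfloor D/2\rfloor$. On $E$ we have $\|\tilde z\|_\infty\le\gamma/(2c)$, so (1) gives $\|\tilde\alpha-\alpha^*\|_1\le\varepsilon$. The signed measure

$$T=\frac1{2\varepsilon}\Big(\mathbb Q-\sum_i\tilde\alpha_i\mathbb P_i\Big)$$

is then supported in $B_R$ and satisfies $|T|(\mathbb R^d)\le1$. It is independent of the remaining frequencies, and its sketch is known by linearity.

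Using the remaining frequencies, compute $\hat t_i=\hat K(\mathbb P_i,T)$ and return $\hat\alpha=\tilde\alpha+2\varepsilon\boldsymbol G^{-1}\hat t$. With $t_i=\langle\mathbb P_i,T\rangle_k$,

$$\hat\alpha-\alpha^*=\boldsymbol G^{-1}\big(\alpha_0^*z+2\varepsilon(\hat t-t)\big).$$

We have $\|z\|_2\le\sqrt c/D$. Integrating the tail bound of Theorem 3.1 gives $\mathbb E[\|\hat t-t\|_2^2\mathbf 1_E]\le Cch/D^2$. Markov's inequality concludes. ∎

### 5.3 The sketch of a random far point

From now on, $(\mathcal A_1)$ and $(\mathcal A_2)$ hold. Let $\sigma$ be the uniform distribution on the sphere of radius $R$. Let $\mathbb T\subset\mathbb C$ be the unit circle, and let $U$ be uniform on $\mathbb T^D$.

**Lemma 5.1.** *For every deterministic bounded measurable $F:\mathbb T^D\to\mathbb R$ with $\mathbb EF(U)=0$,*

$$\mathbb E_\omega\Big(\int F(\Phi(x))\,d\sigma(x)\Big)^2\le D^{-40}\big(\mathbb E|F(U)|\big)^2+2e^{-h/4}\,\mathbb EF(U)^2.$$

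*In particular, the left side is at most $12D^{-40}$ if $|F|\le2$.*

*Proof.* Put $r_0=\sqrt{200\log D}$. Call a pair $(x,x')$ on the sphere *good* if $\|x+x'\|\ge r_0$ and $\|x-x'\|\ge r_0$. These two vectors are orthogonal, so a good pair satisfies $\|ax+bx'\|^2\ge r_0^2(a^2+b^2)/2$.

For $(a,b)\in\mathbb Z^2$, the Fourier coefficient of the law of $(\Phi_1(x),\Phi_1(x'))$ is therefore

$$e^{-\|ax+bx'\|^2/2}\le D^{-50(a^2+b^2)}.$$

The density of this law with respect to the uniform law is within $5D^{-50}$ of $1$. By independence of the frequencies, the density of $(\Phi(x),\Phi(x'))$ is within $D^{-40}$ of $1$. Thus, for good pairs,

$$|\mathbb E_\omega F(\Phi(x))F(\Phi(x'))|\le D^{-40}(\mathbb E|F(U)|)^2.$$

Every point belongs to a good pair, so each $\Phi(x)$ has density at most $2$. For all other pairs, Cauchy–Schwarz then gives the bound $2\,\mathbb EF(U)^2$.

It remains to bound the probability of those pairs. Since $2t/\pi\le\sin t\le t$ on $[0,\pi/2]$, a cap of angular radius $\theta\le\pi/2$ has measure

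$$\frac{\int_0^\theta\sin^{d-2}t\,dt}{\int_0^\pi\sin^{d-2}t\,dt}\le\frac{\theta^{d-1}}\pi.$$

We have $2r_0\le\sqrt R$ by $(\mathcal A_2)$. A pair drawn from $\sigma\otimes\sigma$ therefore fails to be good with probability at most $(2r_0/R)^{d-1}\le R^{-(d-1)/2}\le e^{-h/4}$. Expanding the square proves the lemma. ∎

*Proof of Theorem 2.1.* Take $\alpha_i^*=(1-\varepsilon)/c$ and $\mathbb Q_0=\delta_X$, with $X\sim\sigma$. Let $\Gamma=(MV)^+M$. The unconstrained minimiser is $\alpha^*+\varepsilon\Gamma\Phi(X)$. Since $\Gamma V=\mathrm{Id}$ and the columns of $V$ have norm at most $\sqrt D$, we have $\ell:=\|\Gamma\|_F^2\ge c/D$.

The coordinates of $U$ are independent and uniform on the circle. Hence $\mathbb E\|\Gamma U\|^2=\ell/2$, and every real linear form in $U$ has fourth moment at most three times its squared variance. Minkowski's inequality then gives $\mathbb E\|\Gamma U\|^4\le3\ell^2/4$.

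Apply Lemma 5.1 to the centred monomials of degrees 2 and 4 in the $2D$ real coordinates. With probability at least $0.99$ over $\omega$, the moment tensors of orders 2 and 4 of $\Phi(X)$ are within $0.01$ of those of $U$ in Frobenius norm. Since $\|\Gamma^\top\Gamma\|_F\le\ell$, the variable $Z=\|\Gamma\Phi(X)\|^2$ then satisfies

$$\mathbb E_XZ\ge0.49\,\ell,\qquad\mathbb E_XZ^2\le0.76\,\ell^2.$$

By the Paley–Zygmund inequality, $Z\ge0.049\,c/D$ with conditional probability at least $1/4$.

The constrained minimiser either equals the unconstrained one or lies on the boundary of $\Delta$. In the second case its distance to $\alpha^*$ is at least $\varepsilon/c\ge\varepsilon\sqrt{c/D}$. The claimed bound thus holds with probability at least $1/5$ over $(\omega,X)$, and hence for some fixed value of $X$. ∎

### 5.4 Imitating noise with a far class

For a complex random variable $\xi$ with a $C^1$ density $p$ on $\mathbb R^2$, let $\mathcal I(\xi)=\int_{p>0}\|\nabla p\|^2/p$ be its Fisher information. We use three classical facts [19]:

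- $\mathcal I(a\xi)=\mathcal I(\xi)/a^2$.
- Adding an independent variable does not increase $\mathcal I$.
- A sum of $m$ independent copies of $\xi$ has information at most $\mathcal I(\xi)/m$.

Call $W\in\mathbb C^D$ a **white noise of information at most $J$** if its coordinates are i.i.d., with a smooth positive density of Fisher information at most $J$. Such a noise is always taken independent of the other variables, including $\omega$. For every fixed $v\in\mathbb C^D$,

$$\mathrm{TV}(W+v,W)\le\tfrac12\|v\|\sqrt J.\tag{2}$$

Indeed, $\int(\sqrt{p(\cdot-v_j)}-\sqrt p)^2\le|v_j|^2J/4$. This squared Hellinger distance is subadditive over products and dominates $\mathrm{TV}^2$.

**Lemma 5.2.** *Let $S_n$ be a sum of $n$ independent uniform points of $\mathbb T$. There is an absolute constant $I_0\ge1$ such that $\mathcal I(S_n)\le I_0/n$ whenever $10$ divides $n$.*

*Proof.* The characteristic function of $S_1$ is a Bessel function, of order $O(\|t\|^{-1/2})$. That of $S_{10}$ is $O(\|t\|^{-5})$. Hence $S_{10}$ has a compactly supported $C^2$ density $p$.

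Taylor's formula and $p\ge0$ give $\|\nabla p\|^2\le2p\sup\|\nabla^2p\|$. Therefore $\mathcal I(S_{10})<\infty$, and the third fact above concludes. ∎

The next lemma replaces the sketch of one atom by independent coordinates. We write $\mathrm{TV}_\omega$ for the distance between conditional laws given $\omega$.

**Lemma 5.3.** *Let $W$ be a white noise of information at most $J$, and let $X\sim\sigma$ be independent of $\omega$. If $Da^2J\le h/80$, then*

$$\mathbb E_\omega\,\mathrm{TV}_\omega\big(a\Phi(X)+W,\ aU+W\big)\le2D^{-20}.$$

*Proof.* Let $p$ be the density of one coordinate of $W$. For $\theta$ uniform on $[0,2\pi]$, define

$$\chi=\int_{\mathbb C}\frac{\mathrm{Var}_\theta\,p(y-ae^{\mathrm i\theta})}{\mathbb E_\theta\,p(y-ae^{\mathrm i\theta})}\,dy.$$

Fix $y$ and put $g(\theta)=\sqrt{p(y-ae^{\mathrm i\theta})}$. This function is periodic, so $\max g-\min g\le\pi\,\mathbb E|g'|$. Consequently,

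$$\mathrm{Var}(g^2)\le\mathbb E\big(g^2-\min g^2\big)^2\le4(\max g-\min g)^2\,\mathbb Eg^2\le4\pi^2\,\mathbb E(g')^2\;\mathbb Eg^2.$$

Now $(g')^2\le a^2\|\nabla p\|^2/(4p)$, evaluated at $y-ae^{\mathrm i\theta}$. Integrating in $y$ gives $\chi\le\pi^2a^2J$, and hence $(1+\chi)^D\le e^{h/8}$.

For $u\in\mathbb T^D$ and $y\in\mathbb C^D$, set

$$p_u(y)=\prod_jp(y_j-au_j),\qquad\bar p(y)=\mathbb E\,p_U(y),\qquad F_y(u)=\frac{p_u(y)}{\bar p(y)}-1.$$

Then $\mathbb EF_y(U)=0$ and $\mathbb E|F_y(U)|\le2$. By independence of the coordinates, $\int\bar p(y)\,\mathbb EF_y(U)^2dy=(1+\chi)^D-1$. Cauchy–Schwarz and Lemma 5.1 give

$$2\,\mathbb E_\omega\mathrm{TV}_\omega=\int\bar p(y)\,\mathbb E_\omega\Big|\int F_y(\Phi(x))\,d\sigma(x)\Big|\,dy\le\big(4D^{-40}+2e^{-h/8}\big)^{1/2}.$$

We conclude with $h\ge A\log D$. ∎

Lemma 5.3 needs some noise to start from. A cloud of light atoms with random weights provides it.

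**Lemma 5.4.** *There is a random finitely supported probability measure $\rho_0$ on the sphere, independent of $\omega$, such that*

$$\mathrm{TV}\big((\omega,\Phi(\rho_0)),\ (\omega,\zeta+W_0)\big)\le C/D.$$

*Here $\zeta$ is the sketch of the empirical distribution of $2D^4$ independent points of law $\sigma$, and $W_0\sim\mathcal N(0,\tau^2\mathrm{Id}_{2D})$ is independent of $(\omega,\zeta)$, with $\tau=1/(2D^3)$.*

*Proof.* Let $m=D^4$. Draw $x_l,x_l'\sim\sigma$ and $g_l\sim\mathcal N(0,1)$ independently, and set

$$\rho_0=\frac1{2m}\sum_{l=1}^m\Big[\Big(1+\frac{g_l}D\Big)\delta_{x_l}+\Big(1-\frac{g_l}D\Big)\delta_{x_l'}\Big].$$

If some $|g_l|>D$, replace all the $g_l$ by zero. This modification costs at most $2me^{-D^2/2}\le C/D$ in total variation, and we ignore it below.

Given $\omega$ and the points, $\Phi(\rho_0)$ is Gaussian with mean $\zeta$ and covariance $\tau^2\Sigma$, where

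$$\Sigma=\frac1m\sum_l\big(\Phi(x_l)-\Phi(x_l')\big)^{\otimes2}.$$

Given $\omega$, the mean of $\Sigma$ is $2\,\mathrm{Cov}_\sigma(\Phi)$, whereas $2\,\mathrm{Cov}(U)=\mathrm{Id}$. By Lemma 5.1, each entry of $\Sigma-\mathrm{Id}$ has second moment at most $C(D^{-40}+1/m)$. Thus $\mathbb E\|\Sigma-\mathrm{Id}\|_F\le C/D$.

Finally, $\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,\mathrm{Id}))\le2\|\Sigma-\mathrm{Id}\|_F$. This follows from Pinsker's inequality when the norm is at most $1/2$, and is trivial otherwise. ∎

For $w\ge1/2$, the vector $wW_0$ is a white noise of information $2/(w\tau)^2\le32D^6$.

### 5.5 Proofs of Theorems 4.1 and 4.2

Both proofs use the same family of targets. Fix $J\ge1$ and a point $x_0$ on the sphere. For $s\in\{\pm1\}^c$, put

$$t=\frac\varepsilon{20\sqrt{DJ}},\qquad\alpha_i^s=\frac{1-3\varepsilon/4}c+ts_i,\qquad\alpha_0^s=1-\sum_i\alpha_i^s.$$

Since $ct\le\varepsilon/4$, we have $\alpha^s\in\Delta$ and $\alpha_0^s\in[\varepsilon/2,\varepsilon]$. Set

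$$\mu_s=\sum_i\alpha_i^s\mathbb P_i+(\alpha_0^s-\varepsilon/2)\,\delta_{x_0}.$$

For every probability measure $\rho$ on the sphere, $\mu_s+\frac\varepsilon2\rho$ is an admissible target with proportions $\alpha^s$. We draw $s$ uniformly and independently of everything else.

**Lemma 5.5.** *Let $W$ be a white noise of information at most $J$, and let $(\omega,\zeta')$ be independent of $(s,W)$. Any decoder applied to $\big(\omega,\ \Phi(\mu_s)+\frac\varepsilon2(\zeta'+W)\big)$ satisfies $\|\hat\alpha-\alpha^s\|_2\ge t\sqrt{c/10}$ with probability at least $1/3$.*

*Proof.* This is Assouad's argument. Condition on $(\omega,\zeta')$. Flipping $s_i$ changes $\Phi(\mu_s)$ by $\pm2t\,\Phi(\mathbb P_i-\delta_{x_0})$, whose norm is at most $4t\sqrt D$. By (2), the two laws of the observation are at distance at most $4t\sqrt{DJ}/\varepsilon=1/5$.

Each sign is therefore guessed wrongly with probability at least $2/5$. Guess the signs by rounding $\hat\alpha$ to the nearest $\alpha^s$, and let $K\le c$ be the number of mistakes. From $\mathbb EK\ge2c/5$ we get $K\ge c/10$ with probability at least $1/3$. We conclude with $\|\hat\alpha-\alpha^s\|_2^2\ge t^2K$. ∎

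*Proof of Theorem 4.1.* Set

$$n=10\lceil32I_0D/h\rceil,\qquad B=\lceil4\log_2D\rceil,\qquad a_l=\frac{2^{-l}}{2n}\quad(1\le l\le B).$$

With independent points $X_{l,u}\sim\sigma$, define

$$\rho=w\rho_0+\sum_{l=1}^Ba_l\sum_{u=1}^n\delta_{X_{l,u}},\qquad w=1-n\sum_la_l\ge\frac12.$$

We transform $\Phi(\rho)$ into a shifted white noise. First, Lemma 5.4 replaces $w\Phi(\rho_0)$ by $w\zeta+wW_0$. Then we replace the vectors $\Phi(X_{l,u})$ one at a time by independent copies of $U$, from level $B$ down to level $1$.

At each step, let $W$ be the sum of $wW_0$ and the terms already replaced. It is a white noise, and we call $J'$ its information. The hypothesis of Lemma 5.3 holds at every step:

- At level $B$, we have $J'\le32D^6$ and $a_B\le D^{-4}$. Hence $Da_B^2J'\le32/D\le h/80$.
- At a level $l<B$, each coordinate of $W$ contains an independent summand distributed as $a_{l+1}S_n$. Lemma 5.2 gives $J'\le4I_0/(na_l^2)$. Hence $Da_l^2J'\le4I_0D/n\le h/80$.

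Given $\omega$, the shift $w\zeta$ and the other atoms not yet replaced are independent of $W$ and of the current atom. Adding them does not increase total variation. Each step thus changes the joint law with $\omega$ by at most $2D^{-20}$.

It follows that $(\omega,\Phi(\rho))$ is within $C/D+2nBD^{-20}\le1/10$ of $(\omega,w\zeta+W)$, where $W$ is the final white noise. Each coordinate of $W$ contains a summand $a_1S_n$, so its information is at most

$$J=16I_0n\le C\max\{1,D/h\}.$$

For this $J$ we have $t\ge\varepsilon r_D/C$. By Lemma 5.5, the error of any decoder on the random target $\mu_s+\frac\varepsilon2\rho$ is at least $t\sqrt{c/10}$ with probability at least $1/3-1/10>1/5$. Since $(s,\rho)$ is independent of $\omega$, the same holds for some fixed value of $(s,\rho)$. ∎

*Proof of Theorem 4.2.* Take $J=40I_0$. With independent points $X_1,\dots,X_{10}\sim\sigma$, set

$$\rho=\frac12\rho_0+\frac1{20}\sum_{l=1}^{10}\delta_{X_l}.$$

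Give the decoder the sketch of $\mu_s+\frac\varepsilon2\rho$. Say that it *fails* if $\|\hat\alpha-\alpha^s\|_2\ge t\sqrt{c/10}$. We modify its input in three steps.

1. Replace $\Phi(\rho_0)$ by $\zeta+W_0$. By Lemma 5.4, this changes the probability of failure by at most $C/D$.

2. Add independent errors $e_{lj}\sim\mathcal N(0,\beta^2)$ to the phases $\langle\omega_j,X_l\rangle$, with $\beta=D^{-4}$. This shifts the sketch of $\rho$ by a vector $v$, independent of $W_0$, with $\mathbb E\|v\|\le\beta\sqrt D/2$. By (2), applied to $W_0/2$, the probability of failure changes by at most $2\beta D^{7/2}=2/\sqrt D$.

3. For $l=1,\dots,10$ in turn, replace the $D$ noisy phases of $X_l$ by independent uniform angles.

Each replacement in step 3 changes the probability of failure by $o(1)$. To see this, take an instance $(\omega_j,\theta_j)_{j\le D}$ of the distinguishing problem and use the $\theta_j$ as the phases of atom $l$. Sample $s$, $\zeta$, $W_0$ and the other nine phase vectors, using the same frequencies. Then run the decoder and report whether it fails. This takes polynomial time. The two cases of $(\mathcal{CLWE})$ produce exactly the inputs before and after the replacement.

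After step 3, $\Phi(\rho)$ has become $\zeta/2+W$. Each coordinate of $W$ is the sum of a Gaussian variable and an independent copy of $S_{10}/20$. By Lemma 5.2, $W$ is a white noise of information at most $J$. By Lemma 5.5, the decoder now fails with probability at least $1/3$.

On the original input it therefore fails with probability at least $1/3-C/\sqrt D-o(1)$. This exceeds $1/5$ for large $d$, because $D\ge A$. Here $t\sqrt{c/10}\ge\varepsilon\sqrt{c/D}/C$, and fixing a suitable value of $(s,\rho)$ completes the proof. ∎
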